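\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[When can information hurt an investor?]{When can information hurt an investor with recursive utility? Sharp conditions with and without liabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all smooth risk-averse Kreps--Porteus preferences under which better information never lowers the value of a consumption--investment problem. For Epstein--Zin utility with risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi$, the condition is $\gamma+\psi\ge2$. This is strictly weaker than the familiar condition $\gamma\psi\ge1$ for preferring early resolution of uncertainty. The gap is special to Epstein--Zin utility: every other investor in the class who does not prefer early resolution is hurt by information in some market. An unhedgeable terminal liability, even a constant and arbitrarily small one, closes the gap. The results allow arbitrary filtrations, jumps and portfolio constraints, and need no integrability conditions. For an unknown Gaussian market price of risk we compute the value of full information to first order in the prior variance. The formula shows that the threshold $\gamma+\psi=2$ is already sharp in this model.
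\end{abstract}

\section{Introduction}

The value of information is a standard output of portfolio models with an unobservable market price of risk; see \cite{ABS,Brennan,CHN,PZ}. Under expected utility its sign is never in doubt. A signal can be ignored, so a better informed investor is at least as well off. This is the elementary half of Blackwell's theorem \cite{Blackwell}.

Under recursive utility \cite{DE,EZ,KP78} that argument fails, because the utility of a fixed consumption plan depends on the filtration. Kreps and Porteus \cite{KP78}, and Skiadas \cite{Skiadas} in continuous time, showed that earlier information about a fixed plan is welcome when the aggregator is convex in utility. For Epstein--Zin utility this means $\gamma\psi\ge1$. This \emph{intrinsic} attitude is studied further in \cite{ABGY,EFS,Lazrak,Stanca,Strzalecki}. Information also has a \emph{planning} value, since the investor can adapt the plan; see \cite{ES,KP79}. An investor experiences the sum of the two effects. As far as we know, it has not been determined for which preferences this sum is always non-negative.

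Our starting point is the work of Kuissi-Kamdem \cite{KK}, which combines Epstein--Zin utility, partial information and a terminal liability. It evaluates numerically a welfare loss from not learning, for parameters with $\gamma\psi\ge1$. That setting raises two prior questions. For which recursive preferences is information guaranteed to be valuable, and does the liability change the answer? We answer both within the Kreps--Porteus class.

\begin{enumerate}
\item Without liabilities, information never hurts an Epstein--Zin investor if and only if $\gamma+\psi\ge2$. In particular, it never hurts when $\gamma\ge2$, however small $\psi$ is.

\item The Epstein--Zin preferences with $\gamma\psi<1$ and $\gamma+\psi\ge2$ are the \emph{only} Kreps--Porteus preferences in our class for which planning always compensates for a non-convex aggregator. Constant elasticity and constant relative risk aversion are conclusions of this result.

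\item With unhedgeable liabilities, information never hurts if and only if the aggregator is convex. For Epstein--Zin utility the threshold moves back to $\gamma\psi\ge1$, however small the liability. Below either threshold, information can destroy almost all of the investor's certainty equivalent.

\item When the market price of risk is an unknown Gaussian constant, the utility loss from not observing it is, to first order, an explicit function of the duration and dispersion of consumption. Whenever $\gamma+\psi<2$ and $\gamma,\psi\ne1$, there are market parameters for which the investor would pay not to be told the market price of risk.
\end{enumerate}

The identity
\[
\psi(\gamma+\psi-2)=(\gamma\psi-1)+(\psi-1)^2
\]
gives an informal explanation. The first term on the right is the intrinsic effect. The second is the planning effect: news about returns which moves log utility by one unit moves log consumption by $1-\psi$ units, so any news that matters is also acted upon. A liability, or a departure from homotheticity, breaks this link. There is then news which changes utility and leaves current consumption unchanged.

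Section \ref{S2} sets up the problem. Section \ref{S3} eliminates consumption from the Epstein--Zin problem and gives the classification, Theorem \ref{main}. Section \ref{S4} quantifies the utility loss. The longer proofs are in the appendices.

\section{Model and problem formulation}\label{S2}

Fix a horizon $T>0$ and a discount rate $\delta>0$. All filtrations satisfy the usual conditions, and their initial $\sigma$-fields need not be trivial. Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and put
\[
w_t:=\delta e^{-\delta t}\quad(t<T),\qquad w_T:=e^{-\delta T},\qquad\text{so that }\int w\dd\nu=1.
\]
A \emph{plan} is a progressively measurable process with values in $(0,\infty)$. For a consumption plan $c$, the value $c_t$ is a rate for $t<T$, and $c_T$ is a lump sum. A process is \emph{tame} if it takes values in a compact subset of $(0,\infty)$. We write $c^{\eps,n}:=(c\wedge n)\vee\eps$ for $0<\eps<1<n$.

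\subsection{The financial market}
A \emph{return process} is an adapted c\`adl\`ag process $G$ with $G_0=1$ and $\inf_tG_t>0$ almost surely. It is the value of one unit invested according to a portfolio rule. A \emph{market} is any non-empty set $\mathcal R$ of return processes. In a semimartingale model, $\mathcal R$ consists of the stochastic exponentials generated by the permitted portfolio proportions. The definition therefore covers stochastic interest rates, jumps, incompleteness and arbitrary constraints on proportions.

An investor with capital $x>0$ who follows $G$ and consumes $c$ has wealth $X_t=G_t(x-\int_0^tc_s/G_s\dd s)$. A liability $K\ge0$ is due at $T$. The plan $c$ is \emph{feasible} if $c_T\le X_T-K$ for some $G\in\mathcal R$, that is, if
\begin{equation}\label{budget}
\int\frac cG\dd\nu+\frac K{G_T}\le x\qquad\text{almost surely}.
\end{equation}

\subsection{The partial information framework}
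An \emph{information pair} consists of filtrations $\F\subset\G$ on one probability space, with markets $\mathcal R^\F\subset\mathcal R^\G$ adapted to them. Thus the better informed investor can use every portfolio of the less informed one. Both have the same capital and the same $\mathcal F_T$-measurable liability. In the model of \cite{KK}, one may take for $\F$ the filtration of the stock and the short rate, and for $\G$ the filtration which also reveals the market price of risk.

\subsection{The recursive utility maximisation problem}
Let $u,\phi\in C^3(0,\infty)$ satisfy $u',\phi'>0$ and $u'',\phi''<0$. They describe intertemporal substitution and risk aversion, respectively. The Kreps--Porteus aggregator is
\[
f(c,v):=\delta\,\frac{\phi'(z)}{u'(z)}\big(u(c)-u(z)\big),\qquad z=\phi^{-1}(v),
\]
and the utility process of a plan $c$ solves
\begin{equation}\label{SDU}
V_t=\E\Big[\phi(c_T)+\int_t^Tf(c_s,V_s)\dd s\,\Big|\,\mathcal F_t\Big].
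\end{equation}
Equations of this form with Lipschitz drivers satisfy existence, uniqueness and comparison in any filtration \cite{DE}. If $\eps\le c\le n$, then $f(c,\phi(\eps))\ge0\ge f(c,\phi(n))$. Truncating the driver therefore shows that \eqref{SDU} has a unique solution with $\phi^{-1}(V)$ tame, that $\eps\le\phi^{-1}(V)\le n$, and that $V$ increases with $c$.

For tame $c$, the ex ante certainty equivalent is $U^\F(c):=\phi^{-1}(\E V_0)$. For a general plan we use monotone limits, in the spirit of \cite{HHJ}:
\begin{equation}\label{ext}
U^\F(c):=\lim_{\eps\downarrow0}\lim_{n\uparrow\infty}U^\F(c^{\eps,n})\in[0,\infty].
\end{equation}
We omit the filtration when it is fixed. The functional $U$ is monotone, and it is unchanged by increasing affine transformations of $u$ and $\phi$. For tame deterministic $c$,
\begin{equation}\label{det}
u(U(c))=\int w\,u(c)\dd\nu.
\end{equation}

This construction does not use concavity. For real $a,b$ we write $U_{a,b}$ for the functional with $u(z)=z^a/a$ and $\phi(z)=z^b/b$, where a zero exponent stands for the logarithm. It is positively homogeneous, and its aggregator satisfies
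\begin{equation}\label{fvv}
f_{vv}(c,\phi(z))=\delta(a-b)\,c^az^{-a-b}.
\end{equation}
Epstein--Zin utility with parameters $\gamma,\psi>0$ is $U_{\rho,q}$. Here and throughout,
\[
\rho:=1-\frac1\psi,\qquad q:=1-\gamma,\qquad p:=\psi-1.
\]

Let $a,b\ne0$ and $\theta:=b/a$. The substitution $Y_t=be^{-\delta\theta t}V_t$ turns equation \eqref{SDU} for a plan $g$ into
\begin{equation}\label{Yeq}
Y_t=\E\Big[(w_Tg_T^a)^\theta+\theta\int_t^Tw_sg_s^aY_s^{1-1/\theta}\dd s\,\Big|\,\mathcal F_t\Big].
\end{equation}
By a \emph{solution} we mean a strictly positive c\`adl\`ag process satisfying \eqref{Yeq}, with both terms inside the expectation integrable. Solutions are of class (D). Epstein--Zin utility is usually defined through such solutions \cite{KK,MX}, and \eqref{ext} agrees with that definition.

\begin{prop}\label{consistent}
If $Y$ is a solution of \eqref{Yeq}, then $U_{a,b}(g)=(\E Y_0)^{1/b}$.
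\end{prop}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

The value of the investor's problem is
\[
\cV^\F(x,K):=\sup\big\{U^\F(c):\ c\text{ is an $\F$-plan, feasible in }\mathcal R^\F\big\},
\]
with $\sup\emptyset=0$. The value $\cV^\G$ is defined in the same way. We do not need the suprema to be finite or attained.

\begin{defi}
Information \emph{never hurts without liabilities} if $\cV^\G(x,0)\ge\cV^\F(x,0)$ for every information pair and every $x>0$. It \emph{never hurts with liabilities} if $\cV^\G(x,K)\ge\cV^\F(x,K)$ for every information pair, every $x>0$ and every liability $K$.
\end{defi}

\section{Main results}\label{S3}

\subsection{Reduction to a pure investment problem}
We first recall the comparison of filtrations for a fixed plan, due to Skiadas \cite{Skiadas}. It does not require $u$ or $\phi$ to be concave.

\begin{lemm}\label{jensen}
Let $\F\subset\G$ and let $c$ be an $\F$-plan. If $f$ is convex in $v$, then $U^\G(c)\ge U^\F(c)$. If $f$ is concave in $v$, the inequality is reversed.
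\end{lemm}
\begin{proof}
By \eqref{ext} we may take $c$ tame. Let $\bar V$ and $\bar f$ be the $\F$-optional projections of $V^\G$ and $f(c,V^\G)$. Then $\bar V_t=\E[\phi(c_T)+\int_t^T\bar f_s\dd s\,|\,\mathcal F_t]$. In the convex case, Jensen's inequality gives $\bar f\ge f(c,\bar V)$, so $\bar V\ge V^\F$ by comparison. Since $\E\bar V_0=\E V_0^\G$, the claim follows. The concave case is symmetric.
\end{proof}

A \emph{clock} is a plan $\kappa$ with $\int\kappa\dd\nu=1$ almost surely. We associate with it $D_t:=1-\int_0^t\kappa_s\dd s$, so that $D_T=\kappa_T>0$. A clock is the density of a randomised stopping time. Optional sampling therefore gives, for a non-negative supermartingale $N$ and a plan $k$,
\begin{equation}\label{OS}
\E\int Nk\dd\nu\le\E N_0\qquad\text{if }\int k\dd\nu\le1,
\end{equation}
with equality if $N$ is a martingale and $k$ is a clock.

Let $a,b\neq0$ and $\theta=b/a$. Our main tool is the factorisation
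\begin{equation}\label{fact}
g=\ell\,(\kappa/w)^{1/a}M^{1/b},
\end{equation}
where $\ell>0$ is a constant, $\kappa$ is a clock and $M$ is a positive local martingale with $\E M_0=1$. For $\theta=1$ this is a case of Kardaras's decomposition of optional measures \cite{Kardaras}. We also put
\[
\Lambda(N,g):=\E\int N^{1-1/\theta}wg^a\dd\nu.
\]

\begin{lemm}\label{factor}
\leavevmode
\begin{itemize}
\item[$(i)$] Let $Y$ be a solution of \eqref{Yeq}. If $\theta>0$, or if $g$ and $Y$ are tame, then \eqref{fact} holds with $Y=\ell^bD^\theta M$. In the tame case $\kappa$ and $M$ are tame.
\item[$(ii)$] If \eqref{fact} holds and $\ell^bD^\theta M$ is of class (D), then this process is a solution of \eqref{Yeq}.
\item[$(iii)$] If $D^\theta M$ is of class (D) and $0<\theta'\le\theta$, then $D^{\theta'}M$ is of class (D).
\item[$(iv)$] Let \eqref{fact} hold, and let $N$ be a positive local martingale with $\E N_0=1$. If $\theta\ge1$, then $\Lambda(N,g)\le\ell^a$. If $\theta\le1$ and $M,N$ are martingales, then $\Lambda(N,g)\ge\ell^a$. If $DM$ is of class (D), then $\Lambda(M,g)=\ell^a$.
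\end{itemize}
\end{lemm}
\begin{proof}
$(i)$ If $\theta>0$, then $Y$ is a strictly positive supermartingale. So in both cases $\inf_tY_t>0$, and $wg^aY^{-1/\theta}$ is pathwise integrable. Put
\[
D_t:=\exp\Big(-\int_0^tw_sg_s^aY_s^{-1/\theta}\dd s\Big),\quad\kappa:=wg^aY^{-1/\theta}D,\quad\ell^b:=\E Y_0,\quad M:=\ell^{-b}D^{-\theta}Y.
\]
Then $\dot D=-\kappa$ and $\kappa_T=D_T$, so $\kappa$ is a clock. Integration by parts shows that $M$ is a local martingale. Solving the definition of $\kappa$ for $g$ gives \eqref{fact}.

$(ii)$ The process $Y=\ell^bD^\theta M$ has the required terminal value. Its drift is $-\theta\ell^bD^{\theta-1}\kappa M=-\theta wg^aY^{1-1/\theta}$, which has a constant sign. Localisation, the class (D) property and monotone convergence give \eqref{Yeq} and the integrability of both terms.

$(iii)$ Let $s=\theta'/\theta$. For a stopping time $\tau$ and an event $A$, H\"older's inequality and $\E M_\tau\le1$ give $\E[D_\tau^{\theta'}M_\tau1_A]\le\E[D_\tau^\theta M_\tau1_A]^s$.

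$(iv)$ We have $\Lambda(N,g)=\ell^a\,\E\int M^{1/\theta}N^{1-1/\theta}\kappa\dd\nu$. The function $(y,z)\mapsto y^sz^{1-s}$ is concave for $s\in[0,1]$ and convex for $s\notin(0,1)$. The two inequalities now follow from Jensen's inequality and \eqref{OS}. For the equality, localise the local martingale $DM+\int_0^\cdot M_s\kappa_s\dd s$.
\end{proof}

By Proposition \ref{consistent}, $U_{a,b}(g)=\ell$ in both $(i)$ and $(ii)$.

The next lemma is a form of the duality inequality of Matoussi and Xing \cite{MX}. We need it for arbitrary filtrations and all $\gamma,\psi\ne1$, and the factorisation gives a short proof. We use the identities $1/\rho=1+1/p$ and $\gamma/q=1/q-1$.

\begin{lemm}\label{dual}
Let $\gamma,\psi\ne1$. If $c$ and $H$ are plans with $\E\int H(1+c)\dd\nu<\infty$, then
\[
U_{\rho,q}(c)\le U_{p,q/\gamma}(w/H)\ \E\int Hc\dd\nu.
\]
\end{lemm}
\begin{proof}
First let $c$ and $H$ be tame. Write $c=\ell(\kappa/w)^{1/\rho}M^{1/q}$ and $w/H=\tilde\ell(\tilde\kappa/w)^{1/p}\tilde M^{\gamma/q}$. Then
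\[
Hc=\frac\ell{\tilde\ell}\,kS,\qquad k:=\kappa^{1/\rho}\tilde\kappa^{1-1/\rho},\qquad S:=M^{1/q}\tilde M^{1-1/q}.
\]
Both $1/\rho$ and $1/q$ lie outside $[0,1]$. By convexity, $S$ is a bounded submartingale with $\E S_0\ge1$. The process $Z:=D^{1/\rho}\tilde D^{1-1/\rho}$ satisfies $Z_0=1$ and $Z_T=k_T$. Bernoulli's inequality gives
\[
-\dot Z=Z\Big(\frac1\rho\frac\kappa D+\Big(1-\frac1\rho\Big)\frac{\tilde\kappa}{\tilde D}\Big)\le Z\Big(\frac\kappa D\Big)^{1/\rho}\Big(\frac{\tilde\kappa}{\tilde D}\Big)^{1-1/\rho}=k.
\]
Hence $\E\int kS\dd\nu\ge\E[Z_TS_T-\int_0^TS\dd Z]=\E[S_0+\int_0^TZ\dd S]\ge1$, which is the claim.

For tame $c$ and general $H$, apply this to $w/(w/H)^{\eps,n}\le H+w/n$ and take the limits in \eqref{ext}. For general $c$, apply the result to $c^{\eps,n}\le c+\eps$ and take the limits again.
\end{proof}

For a plan $g$, define
\[
\cJ(g):=\sup\Big\{U_{\rho,q}(gk):\ k\text{ is a plan with }\int wk\dd\nu\le1\Big\}.
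\]
By \eqref{budget} and homogeneity,
\begin{equation}\label{VJ}
\cV(x,0)=x\sup_{G\in\mathcal R}\cJ(wG).
\end{equation}
We now show that optimising over consumption replaces the exponent $\rho$ by $p$. The exponent $\psi-1$ is familiar from the discrete-time Bellman equation \cite{EZ,Weil}. What we need is an identity for each return process, in each filtration.

\begin{prop}\label{reduction}
Let $\gamma,\psi\ne1$. For every plan $g$,
\[
\cJ(g)\le U_{p,q}(g).
\]
Equality holds if $g$ is tame. If $\gamma\psi\le1$ and $\gamma+\psi\ge2$, equality holds for every $g$.
\end{prop}
\begin{proof}
\emph{Tame $g$.} Write $g=\ell(\kappa/w)^{1/p}M^{1/q}$ with $\ell=U_{p,q}(g)$. The choice $k=\kappa/w$ gives
\begin{equation}\label{cstar}
gk=\ell(\kappa/w)^{1/\rho}M^{1/q},
\end{equation}
so $\cJ(g)\ge\ell$ by Lemma \ref{factor}$(ii)$. Next put $H:=wM/g$. Then $w/H=\ell(\kappa/w)^{1/p}M^{\gamma/q}$, so $U_{p,q/\gamma}(w/H)=\ell$. For any admissible $k$, \eqref{OS} gives $\E\int Hgk\dd\nu=\E\int Mwk\dd\nu\le1$. Lemma \ref{dual} yields $\cJ(g)\le\ell$.

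\emph{The general inequality.} For admissible $k$ we have
\[
(gk)^{\eps^2,n}\le g^{\eps,n/\eps}(k+\eps),\qquad\int w(k+\eps)\dd\nu\le1+\eps.
\]
By the tame case, $U_{\rho,q}((gk)^{\eps^2,n})\le(1+\eps)U_{p,q}(g^{\eps,n/\eps})$. Let $n\uparrow\infty$ and then $\eps\downarrow0$.

It remains to prove the reverse inequality when $\gamma\psi\le1$ and $\gamma+\psi\ge2$, that is, when $\rho\le q\le p$.

\emph{The case $\psi>1$.} Here $0<\rho\le q$. For tame $c$, Lemma \ref{factor}$(iv)$ expresses $U_{\rho,q}(c)^\rho$ as a maximum of positive linear functionals of $c^\rho$. Hence
\[
c^\rho\le c_1^\rho+c_2^\rho\quad\Longrightarrow\quad U_{\rho,q}(c)^\rho\le U_{\rho,q}(c_1)^\rho+U_{\rho,q}(c_2)^\rho.
\]
The hypothesis is preserved by truncation, so this implication holds for all plans. Let $k$ be optimal for $g^{\eps,n}$. Since $(g^{\eps,n}k)^\rho\le(gk)^\rho+(\eps k)^\rho$ and $\cJ(\eps)=\eps$, we obtain $U_{p,q}(g^{\eps,n})^\rho\le\cJ(g)^\rho+\eps^\rho$. Taking limits finishes this case.

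\emph{The case $\psi<1$.} Here $q\le p<0$, so $\vartheta:=q/p\ge1$. We may assume that $\ell:=U_{p,q}(g)>0$. Let $Y^{\eps,n}$ be the tame solution of \eqref{Yeq} for $g^{\eps,n}$ with exponents $(p,q)$. Both $Y^{\eps,n}$ and $(g^{\eps,n})^p$ decrease as $n\uparrow\infty$ and increase as $\eps\downarrow0$. The driver is non-decreasing in both quantities. Bounded convergence in $n$, followed by monotone convergence in $\eps$, shows that the limit $Y$ satisfies \eqref{Yeq} for $g$, with $\E Y_0=\ell^q<\infty$. Since $Y_t\ge\E[Y_T|\mathcal F_t]>0$, its c\`adl\`ag version is a solution.

Lemma \ref{factor}$(i)$ now gives $g=\ell(\kappa/w)^{1/p}M^{1/q}$ with $D^\vartheta M$ of class (D). Since $0<q/\rho=\psi\vartheta<\vartheta$, the process $D^{q/\rho}M$ is also of class (D), by Lemma \ref{factor}$(iii)$. Therefore the plan \eqref{cstar} has utility $\ell$.
\end{proof}

\subsection{Solution to the classification problem}

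\begin{thm}\label{main}
Consider the following two conditions on the preferences.
\begin{itemize}
\item[(A)] The aggregator $f(c,v)$ is convex in $v$ for every $c>0$.
\item[(B)] The preferences are Epstein--Zin, with $\gamma+\psi\ge2$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[$(i)$] Information never hurts without liabilities if and only if \textup{(A)} or \textup{(B)} holds.
\item[$(ii)$] Information never hurts with liabilities if and only if \textup{(A)} holds. If \textup{(A)} fails, there is $x_0>0$ such that, for every constant $K>0$, some information pair with one asset and two states satisfies $\cV^\G(x,K)<\cV^\F(x,K)$ for some $x\ge x_0$.
\end{itemize}
In particular, for Epstein--Zin utility with any $\gamma,\psi>0$, the condition in $(i)$ is $\gamma+\psi\ge2$ and the condition in $(ii)$ is $\gamma\psi\ge1$.
\end{thm}
\begin{proof}
Suppose (A) holds. Every plan that is feasible for $\F$ is feasible for $\G$, so Lemma \ref{jensen} gives $\cV^\G(x,K)\ge\cV^\F(x,K)$.

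Suppose (B) holds and (A) fails. By \eqref{fvv} we have $\gamma\psi<1$. Together with $\gamma+\psi\ge2$, this forces $\gamma,\psi\ne1$. Since $p-q=\gamma+\psi-2\ge0$, formula \eqref{fvv} also shows that the aggregator of $U_{p,q}$ is convex in $v$. For each $G\in\mathcal R^\F$, Proposition \ref{reduction} and Lemma \ref{jensen} give
\[
\cJ^\F(wG)=U^\F_{p,q}(wG)\le U^\G_{p,q}(wG)=\cJ^\G(wG).
\]
By \eqref{VJ}, $\cV^\F(x,0)\le\cV^\G(x,0)$.

The converse implications, and the examples in $(ii)$, are proved in Appendix \ref{AppB}. The last sentence follows from \eqref{fvv}, because $\gamma\psi\ge1$ implies $\gamma+\psi\ge2$.
\end{proof}

\begin{remark}[The boundary]
Let $\gamma,\psi\ne1$, and let both markets consist of the same single tame return process. By Proposition \ref{reduction} and Lemma \ref{jensen}, all information is weakly beneficial if $\gamma+\psi>2$, weakly harmful if $\gamma+\psi<2$, and worthless if $\gamma+\psi=2$. On this line the problem is time-additive in every market:
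\[
\cV(x,0)=x\sup_{G\in\mathcal R}\Big(\E\int w^\psi G^{1-\gamma}\dd\nu\Big)^{1/(1-\gamma)}.
\]
The same line is the zero-correlation case of the condition used in \cite{KSS} to linearise a one-factor Bellman equation.
\end{remark}

\begin{remark}[Hedgeable liabilities]\label{hedge}
Suppose that $K$ is replicated at cost $k_0<x$ by an $\F$-strategy which can be combined with any other position. Suppose also that solvency is imposed on wealth net of this strategy. The problem is then the liability-free one with capital $x-k_0$, so (B) is again sufficient. This is the relevant case for an observable and sufficiently integrable liability in the market of \cite{KK}, where the stock and the bond span the two innovation processes. In the examples of Theorem \ref{main}$(ii)$ no zero-coupon bond is traded, so a constant liability cannot be hedged.
\end{remark}

\section{Utility loss}\label{S4}

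In this section the preferences are Epstein--Zin with $\gamma,\psi\ne1$. The counterexamples in Appendix \ref{AppB} have finitely many states. We now show that the same threshold appears in the standard continuous model of learning.

Let the interest rate $r$ be constant, and let the stock follow
\[
\mathrm dS_t=S_t\big((r+\sigma R)\dd t+\sigma\dd W_t\big),\qquad R\sim\mathcal N(\mu,v_0),
\]
where $\sigma>0$ and $R$ is independent of the Brownian motion $W$. This is Brennan's model \cite{Brennan}, and it is the limiting case of the market in \cite{KK} in which the short rate and the market price of risk do not move. Let $\F$ be generated by $S$, and let $\G$ be generated by $S$ and $R$. With $B_t:=W_t+Rt$, each market consists of all processes $e^{rt}\mathcal E(\int\pi\dd B)_t$, where $\pi$ is progressive for the filtration in question and $\int_0^T\pi_t^2\dd t<\infty$ almost surely.

As in \cite{KK}, we measure losses as a fraction of initial wealth. Our comparison is between partial and full information: the loss $L$ is defined by $\cV^\G(x(1-L),0)=\cV^\F(x,0)$. For $z\in\mathbb R$, put
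\begin{equation}\label{Jdef}
J(z):=\Big(\int w_t^\psi e^{p(r+z^2/(2\gamma))t}\,\nu(\mathrm dt)\Big)^{1/p},\qquad\kappa_t^z:=\frac{w_t^\psi e^{p(r+z^2/(2\gamma))t}}{J(z)^p}.
\end{equation}
Let $\mathsf d$ and $\mathsf s^2$ be the mean and variance of the probability measure $\kappa^\mu\nu$ on $[0,T]$. They are the Macaulay duration and the dispersion of optimal consumption when $R=\mu$ is known.

\begin{thm}\label{gauss}
As $v_0\downarrow0$,
\begin{equation}\label{loss}
L=\frac{v_0}{2\gamma}\Big(\mathsf d+(\gamma+\psi-2)\,\frac{\mu^2}\gamma\,\mathsf s^2\Big)+O(v_0^2).
\end{equation}
Consequently, if $\gamma+\psi<2$, then for every $T$ and $\delta$ there are $r,\mu,v_0$ such that $\cV^\G(x,0)<\cV^\F(x,0)$.
\end{thm}
\begin{proof}
The expansion is proved in Appendix \ref{AppC}. For the consequence, keep $r+\mu^2/(2\gamma)$ fixed, so that $\mathsf d$ and $\mathsf s^2>0$ are fixed. Take $\mu$ large and then $v_0$ small.
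\end{proof}

This choice uses negative interest rates, but the effect also occurs at ordinary parameter values. If $\bar m:=\psi\delta+(1-\psi)(r+\mu^2/(2\gamma))>0$, then $\mathsf d\to1/\bar m$ and $\mathsf s^2\to1/\bar m^2$ as $T\to\infty$. The leading term in \eqref{loss} is therefore negative at long horizons whenever $(2-\gamma-\psi)\mu^2>\gamma\bar m$. For $\gamma=1.1$, $\psi=0.3$, $r=\delta=0.02$ and $\mu=0.4$, the two sides are $0.096$ and $0.078$. With a hedgeable liability as in Remark \ref{hedge}, homogeneity shows that the loss is multiplied by $1-k_0/x$.

\begin{remark}
We do not use the closed-form solution proposed in \cite{KK}. Its verification takes the initial value of an auxiliary process to be independent of the strategy, although the driver of that process depends on wealth. With constant coefficients, the resulting consumption rule has a growth rate independent of $r$. It therefore differs in general from the optimal plan verified in Appendix \ref{AppC}.
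\end{remark}

Below the thresholds, the harm done by information has no uniform bound.

\begin{prop}\label{total}
If $\gamma+\psi<2$, the ratio $\cV^\G(x,0)/\cV^\F(x,0)$ can be arbitrarily close to zero. If $\gamma\psi<1$, the same is true of $\cV^\G(x,K)/\cV^\F(x,K)$ with bounded liabilities. One asset and finitely many states suffice in both cases.
\end{prop}
\begin{proof}
Put $a=p$ in the first case and $a=\rho$ in the second, so that $a<q$. Divide $[0,T]$ into consecutive left-closed intervals $I_0,\dots,I_{m-1}$ of equal length. Let $\kappa$ be the deterministic clock which is proportional to $w$ on each interval and gives it mass $1/m$.

Let $\tau\in\{0,\dots,m-1\}$ satisfy $\mathbb P(\tau\ge j)=\eta^j$, where $0<\eta<1$. On $I_j$, let $M$ equal $M^{(j)}:=\eps+(1-\eps)\eta^{-j}1_{\{\tau\ge j\}}$. This is a tame martingale in its own filtration $\F$. Let $\G$ reveal $\tau$ at time zero. For $g:=(\kappa/w)^{1/a}M^{1/q}$ and $s:=a/q$, Lemma \ref{factor} and \eqref{det} give
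\[
U^\F_{a,q}(g)=1,\qquad U^\G_{a,q}(g)^q=\E\Big[\Big(\frac1m\sum_{j}(M^{(j)})^s\Big)^{1/s}\Big].
\]
For $s>0$, the expectation tends to $m^{1-1/s}$ as $\eps\downarrow0$ and then $\eta\downarrow0$. For $s<0$, it is at most its value at $s=1/2$. We have $s<1$ if $q>0$, and $s>1$ if $q<0$. So $U^\G_{a,q}(g)$ can be made arbitrarily small by taking $m$ large.

In the first case, take $G$ proportional to $g/w$ and apply Proposition \ref{reduction}. In the second, take $G$ proportional to $1/(wu'(g))$ and put $K:=G_T(x-\int g/G\dd\nu)$, with $x$ so large that $K\ge0$. Then $g$ is feasible, so $\cV^\F(x,K)\ge1$. By \eqref{det} and concavity of $u$, the plan $g$ is optimal state by state, as in Step 2 of Appendix \ref{AppB}. Hence $\cV^\G(x,K)=U^\G_{\rho,q}(g)$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{consistent}}\label{AppA}

Let $\tilde g:=g^{\eps,n}$, and let $\tilde Y$ be its tame solution. Then $\tilde g^a=(g^a\wedge\bar\eta)\vee\eta$, where $\eta\to0$ and $\bar\eta\to\infty$ as $\eps\to0$ and $n\to\infty$. We show that $\E\tilde Y_0\to\E Y_0$ in this joint limit. The proof of Lemma \ref{factor} did not use the proposition, so the lemma is available.

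\emph{The case $\theta>1$.} Factorise $g$ and $\tilde g$ by Lemma \ref{factor}$(i)$, with $\ell^b=\E Y_0$ and $\tilde\ell^b=\E\tilde Y_0$. Since $\tilde g^a\le g^a+\eta$ and $\E\tilde M_t^{1-1/\theta}\le1$, part $(iv)$ gives
\[
\Lambda(M,\tilde g)\le\tilde\ell^a=\Lambda(\tilde M,\tilde g)\le\Lambda(\tilde M,g)+\eta\le\ell^a+\eta.
\]
By Fatou's lemma and parts $(iii)$ and $(iv)$, $\liminf\Lambda(M,\tilde g)\ge\Lambda(M,g)=\ell^a$. Hence $\tilde\ell\to\ell$.

\emph{The case $\theta\le1$.} The function $y\mapsto\theta y^{1-1/\theta}$ is non-increasing. The Meyer--Tanaka formula and the class (D) property give
\[
\E|Y_0-\tilde Y_0|\le\E|Y_T-\tilde Y_T|+|\theta|\,\E\int_0^Tw\,|g^a-\tilde g^a|\min\big(Y^{1-1/\theta},\tilde Y^{1-1/\theta}\big)\dd t.
\]
The minimum appears because the difference of the drivers can be split at either $Y$ or $\tilde Y$. The terminal term tends to zero by dominated convergence.

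The integrand vanishes unless $g^a>\bar\eta$ or $g^a<\eta$. On the first set it is at most $wg^aY^{1-1/\theta}$, which is integrable. On the second set we use $\tilde Y_t^{1/\theta}\ge e^{-\delta t}\eta$. If $0<\theta\le1$, the integrand there is at most $w\eta\tilde Y^{1-1/\theta}\le\delta\eta^\theta$. If $\theta<0$, it is at most $w\eta Y\tilde Y^{-1/\theta}\le\delta Y$. Dominated convergence applies in each case. \qed

\section{Proof of necessity in Theorem \ref{main}}\label{AppB}

Suppose that (A) fails. Choose $c_*,z_*>0$ with $f_{vv}(c_*,v_*)<0$, where $v_*:=\phi(z_*)$, and put $y_*:=u(z_*)$. For $h\in[0,T)$, set $\beta:=e^{-\delta h}$ and
\[
\Psi_h(v):=\phi\circ u^{-1}\big((1-\beta)u(c_*)+\beta\,u\circ\phi^{-1}(v)\big).
\]
This function is jointly $C^3$, with $\Psi_0(v)=v$ and $\partial_h\Psi_h(v)|_{h=0}=f(c_*,v)$. Hence $\Psi_h''(v_*)=hf_{vv}(c_*,v_*)+o(h)$. Fix a small $h>0$ and an open interval $I\ni y_*$ such that $\Psi:=\Psi_h$ is strictly concave on $\phi(u^{-1}(I))$.

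Let $\bar\nu$ be the restriction of $w\nu/\beta$ to $[h,T]$. It is a probability measure whose only atom is at $T$, with mass $\alpha\in(0,1)$. Fix a constant $K\ge0$.

A \emph{scenario} is a finite probability space whose filtration is trivial before $h$ and reveals the state at $h$, together with a single tame return process satisfying $G_t=e^{\delta t}$ for $t<h$. For $\lambda>0$, put
\[
x(\lambda):=x_0+\frac{\beta\lambda}{\delta u'(c_*)},\qquad x_0:=\frac{(1-\beta)c_*}\delta.
\]
We call $(y,\lambda)$ \emph{attainable} if, in some scenario with capital $x(\lambda)$ and liability $K$, there is a tame optimal plan $c$ with $c=c_*$ on $[0,h)$ and $u(\phi^{-1}(\E V_h))=y$.

To prove that a tame feasible plan $c$ is optimal, it suffices to show that
\begin{equation}\label{opt}
u(U(\tilde c))\le u(U(c))+\delta u'(c_*)\Delta
\end{equation}
for every $\Delta\in[0,1]$ and every tame $\tilde c$ which is feasible with capital $x(\lambda)+\Delta$. Indeed, since $G$ is tame, truncating a plan raises its cost by at most a constant times $\eps$.

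\medskip\noindent\emph{Step 1: a criterion.} We claim that information hurts if $(y_1,\lambda)$ and $(y_2,\lambda)$ are attainable for distinct $y_1,y_2\in I$.

Select one of the two scenarios by a fair coin. Let $\F$ reveal nothing before $h$, and let $\G$ reveal the coin at time zero. Both filtrations reveal the state at $h$. The resulting return process is $\F$-adapted. Put $v_i:=\phi(u^{-1}(y_i))$. Under $\G$ the problem separates into the two scenarios. The two optimal plans agree before $h$, so together they also form a feasible $\F$-plan. Therefore
\[
\phi\big(\cV^\G(x(\lambda),K)\big)=\frac{\Psi(v_1)+\Psi(v_2)}2<\Psi\Big(\frac{v_1+v_2}2\Big)\le\phi\big(\cV^\F(x(\lambda),K)\big).
\]

\medskip\noindent\emph{Step 2: information hurts unless $u$ is a power.} Let $c$ be a deterministic positive right-continuous step function which equals $c_*$ on $[0,h)$, with an arbitrary value $c_T>0$. Put $G:=\delta u'(c_*)/(wu'(c))$ and
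\begin{equation}\label{attain}
y:=\int u(c)\dd\bar\nu,\qquad\lambda:=\int cu'(c)\dd\bar\nu+\alpha Ku'(c_T).
\end{equation}
Then $c$ satisfies \eqref{budget} with equality for the capital $x(\lambda)$. Concavity gives
\[
w\big(u(\tilde c)-u(c)\big)\le\delta u'(c_*)(\tilde c-c)/G,
\]
so \eqref{det} yields \eqref{opt}. Thus the pair \eqref{attain} is attainable.

Let $C\subset\mathbb R^2$ be the convex hull of the curve $\{(u(z),zu'(z)):z>0\}$. Fix $c_T=z_*$ and vary $c$ on $[h,T)$. This shows that every point of
\[
(1-\alpha)C+\alpha\big(y_*,(z_*+K)u'(z_*)\big)
\]
is attainable.

Suppose that the curve is not contained in a line. Then the interior of $C$ is convex and dense in $C$, so it projects onto the whole open interval $u((0,\infty))$. In particular, $C$ contains a horizontal segment lying over a neighbourhood of $y_*$. The same is true if the curve lies on a horizontal line. In both cases Step 1 applies, and information hurts in a market with two states.

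In the remaining case, $zu'(z)=\rho u(z)+\text{const}$ for some $\rho\ne0$. Then $u'$ is proportional to $z^{\rho-1}$, and $\rho<1$ by concavity. From now on we may therefore assume that $u(z)=z^\rho/\rho$.

\medskip\noindent\emph{Step 3: positive liabilities.} Let $K>0$. For power $u$, \eqref{attain} reads $\lambda=\rho y+\alpha Kc_T^{\rho-1}$. Start from the plan equal to $z_*$ on $[h,T]$. Change $c_T$ slightly, and adjust the constant level on $[h,T)$ so that $\lambda$ is unchanged. The new value of $y$ lies in $I$ and differs from $y_*$. Step 1 applies, again with two states. Since $x(\lambda)\ge x_0$ and $x_0$ does not depend on $K$, this proves part $(ii)$.

\medskip
For part $(i)$, let $K=0$ and assume that information never hurts without liabilities. By Step 2, $u$ is a power. We must prove (B).

\medskip\noindent\emph{Step 4: $\phi$ is a power or a logarithm.} Fix $\zeta>0$. Let $Z$ equal $\zeta$ with probability $\eta$ and $z_*$ otherwise, and put
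\[
\Gamma_\eta(s):=u\circ\phi^{-1}\big(\E\phi(sZ)\big),\qquad\lambda:=\Gamma_\eta'(1)>0.
\]
As $\eta\downarrow0$, $\Gamma_\eta$ converges in $C^2_{\rm loc}(0,\infty)$ to $\Gamma_0(s)=u(sz_*)$, and $\Gamma_0''<0$. We claim that, for any fixed $\bar s>1$ and all small $\eta$,
\begin{equation}\label{tangent}
\Gamma_\eta(s)\le\Gamma_\eta(1)+\lambda(s-1),\qquad0<s\le\bar s.
\end{equation}
By strict concavity there is $s_1\in(0,1)$ with $\Gamma_0(s_1)<\Gamma_0(1)-\Gamma_0'(1)$. For small $\eta$, the same inequality holds for $\Gamma_\eta$, and $\Gamma_\eta$ is concave on $[s_1,\bar s]$. Concavity gives \eqref{tangent} on $[s_1,\bar s]$, and monotonicity gives it on $(0,s_1]$.

Consider the scenario with $G_t=\delta u'(c_*)Z/(\lambda w_t)$ for $t\ge h$. The plan $c$ equal to $c_*$ before $h$ and to $Z$ on $[h,T]$ costs exactly $x(\lambda)$. Let $\tilde c$ be as in \eqref{opt}, and put
\[
\bar c:=\frac1{1-\beta}\int_0^hw\tilde c\dd t,\qquad s:=\max_\omega\frac1Z\int\tilde c\dd\bar\nu.
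\]
The number $\bar c$ is deterministic, and the budget constraint becomes
\[
(1-\beta)u'(c_*)(\bar c-c_*)+\beta\lambda(s-1)\le\delta u'(c_*)\Delta.
\]
In particular, $s$ is bounded by a constant $\bar s$ independent of small $\eta$. Jensen's inequality in time gives
\[
u(U(\tilde c))\le(1-\beta)u(\bar c)+\beta\Gamma_\eta(s).
\]
Concavity of $u$, \eqref{tangent} and the budget constraint now give \eqref{opt}. So $(\Gamma_\eta(1),\lambda)$ is attainable.

By \eqref{attain}, the pair $(\lambda/\rho,\lambda)$ is also attainable, using the constant $\lambda^{1/\rho}$ on $[h,T]$. Both first coordinates tend to $y_*$ as $\eta\downarrow0$. Step 1 therefore forces $\Gamma_\eta'(1)=\rho\Gamma_\eta(1)$ for all small $\eta$. With $\bar z:=\phi^{-1}(\E\phi(Z))$, this says that
\[
\E[Z\phi'(Z)]=\bar z\phi'(\bar z).
\]
Define $\chi$ by $\chi(\phi(z))=z\phi'(z)$, and let $v=\phi(\zeta)$. The last identity reads
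\[
(1-\eta)\chi(v_*)+\eta\chi(v)=\chi\big((1-\eta)v_*+\eta v\big).
\]
Differentiating at $\eta=0$ gives $\chi(v)=\chi(v_*)+\chi'(v_*)(v-v_*)$. As $\zeta$ was arbitrary, $\chi$ is affine. Hence $\phi'$ is proportional to $z^{q-1}$ for some $q<1$. The preferences are therefore Epstein--Zin, with $\psi\ne1$.

\medskip\noindent\emph{Step 5: the inequality $\gamma+\psi\ge2$.} Let $Z$ take two distinct positive values. Let $G_t=e^{\delta t}$ before $h$, and $G_t=Z/w_t$ from $h$ on. Let $\F$ reveal $Z$ at $h$, and let $\G$ reveal it at time zero.

By Jensen's inequality in time, it suffices to consider plans equal to $\bar c$ before $h$ and to $sZ$ afterwards. Here $\bar c$ and $s$ are known at time zero and satisfy $(1-\beta)\bar c/\delta+\beta s\le x$. Under this constraint, the maximum of $((1-\beta)\bar c^\rho+\beta(sz)^\rho)^{1/\rho}$ is $xj(z)$, where
\[
j(z):=\big((1-\beta)\delta^p+\beta z^p\big)^{1/p}.
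\]
The certainty equivalent associated with $\phi$ is homogeneous, so
\[
\cV^\F(x,0)=x\,j\big(\phi^{-1}(\E\phi(Z))\big),\qquad\cV^\G(x,0)=x\,\phi^{-1}\big(\E\phi(j(Z))\big).
\]
The derivative of $\phi\circ j\circ\phi^{-1}$ at $\phi(z)$ is $\beta(j(z)/z)^{q-p}$, and $j(z)/z$ is strictly decreasing. If $\gamma+\psi<2$, then $q>p$ and this function is strictly concave. Jensen's inequality would then give $\cV^\G(x,0)<\cV^\F(x,0)$, contrary to our assumption. Hence (B) holds. \qed

\section{Proof of Theorem \ref{gauss}}\label{AppC}

We take $x=1$. Suppose that $H$ is a plan with $\E H_0=1$ and $\E\int H\dd\nu<\infty$, and that $HG$ is a supermartingale for every $G$ in the market. By \eqref{OS}, every feasible plan satisfies $\E\int Hc\dd\nu\le1$. Lemma \ref{dual} then gives
\begin{equation}\label{upper}
\cV(1,0)\le U_{p,q/\gamma}(w/H).
\end{equation}

\medskip\noindent\emph{Full information.} We have $|\log J(z)|+|\log\kappa_T^z|\le C(1+z^2)$. Hence $\ell:=(\E J(R)^q)^{1/q}$ lies in $(0,\infty)$ for small $v_0$. The portfolio $\pi=R/\gamma$ has return
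\[
G^*_t=e^{(r+R^2/(2\gamma))t}N_t^{1/q},\qquad N:=\mathcal E(qRW/\gamma).
\]
Put $M:=(J(R)/\ell)^qN$, $c^*:=G^*\kappa^R$ and
\[
H_t:=M_t/G^*_t=(J(R)/\ell)^qe^{-rt}\mathcal E(-RW)_t.
\]
The plan $c^*$ is feasible, \eqref{upper} applies to $H$, and \eqref{Jdef} gives
\[
c^*=\ell(\kappa^R/w)^{1/\rho}M^{1/q},\qquad w/H=\ell(\kappa^R/w)^{1/p}M^{\gamma/q}.
\]
For each fixed $\theta$, the process $D^\theta M$ is at most $e^{C'(1+R^2)}N$, which is a martingale for small $v_0$. By Lemma \ref{factor}$(ii)$ and Proposition \ref{consistent}, $U_{\rho,q}(c^*)=U_{p,q/\gamma}(w/H)=\ell$. Therefore $\cV^\G(1,0)=\ell$.

Differentiating \eqref{Jdef} gives
\[
(\log J)'(\mu)=\frac{\mu\mathsf d}\gamma,\qquad(\log J)''(\mu)=\frac{\mathsf d}\gamma+\frac{p\mu^2\mathsf s^2}{\gamma^2}.
\]
A Taylor expansion of $J^q$ at $\mu$ yields
\begin{equation}\label{full}
\log\cV^\G(1,0)=\log J(\mu)+\frac{v_0}2\Big(\frac{\mathsf d}\gamma+\frac{\mu^2}{\gamma^2}\big(p\,\mathsf s^2+q\,\mathsf d^2\big)\Big)+O(v_0^2).
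\end{equation}

\medskip\noindent\emph{Partial information.} Let $m_t:=\E[R|\mathcal F_t]$. By the Kalman--Bucy filter \cite{LS}, the innovation $I:=B-\int_0^\cdot m_s\dd s$ is an $\F$-Brownian motion, and
\[
m_t=\mu+\int_0^t\frac{v_0}{1+v_0s}\dd I_s.
\]
Now put
\[
N:=\mathcal E\Big(\frac q\gamma\int m\dd I\Big),\qquad A_t:=\int_0^t\Big(r+\frac{m_s^2}{2\gamma}\Big)\dd s.
\]
The portfolio $\pi=m/\gamma$ has return $G=e^AN^{1/q}$. The process $H_t:=N_t/G_t=e^{-rt}\mathcal E(-\int m\dd I)_t$ may be used in \eqref{upper}, and $1/H=e^AN^{\gamma/q}$.

For any fixed $C$, we have $\E\exp(C\sup_tm_t^2)<\infty$ once $v_0$ is small. Thus, for small $v_0$, $N$ is a martingale, and any prescribed real powers of $N_t$ and $e^{A_t}$ have expectations bounded in $t$.

Let $\mathrm d\Q=N_T\dd\mathbb P$, with Brownian motion $I^\Q:=I-\frac q\gamma\int_0^\cdot m_s\dd s$. Solving the linear equation for $m$ gives
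\[
m_t=(1+v_0t)^{q/\gamma}\Big(\mu+v_0\int_0^t(1+v_0s)^{-1-q/\gamma}\dd I^\Q_s\Big)=:\mu+v_0\xi_t.
\]
Under $\Q$, the process $\xi$ is Gaussian, with mean $q\mu t/\gamma+O(v_0)$ and uniformly bounded variance. We have
\[
A_t=\Big(r+\frac{\mu^2}{2\gamma}\Big)t+v_0\Xi_t,\qquad\Xi_t:=\frac1\gamma\int_0^t\Big(\mu\xi_s+\frac{v_0}2\xi_s^2\Big)\dd s,
\]
and $\E^\Q e^{|\Xi_t|}$ is bounded uniformly in $t$ and small $v_0$. Hence, for each fixed $a\ne0$ and uniformly in $t$,
\begin{equation}\label{cumulant}
\frac1a\log\E^\Q e^{aA_t}=\bar A_t+O(v_0^2),\qquad\bar A_t:=\Big(r+\frac{\mu^2}{2\gamma}\Big)t+v_0\frac{q\mu^2}{2\gamma^2}t^2.
\end{equation}

Fix $a,b\neq0$. We claim that, for tame $g$, the number $U_{a,b}(g)^a$ lies between
\begin{equation}\label{sandwich}
\Lambda(N,g)\qquad\text{and}\qquad\int w_t(\E g_t^b)^{a/b}\,\nu(\mathrm dt).
\end{equation}
The bound by the first quantity is Lemma \ref{factor}$(iv)$. For the second, write $U_{a,b}(g)^a=\Lambda(M,g)$ with $M$ from \eqref{fact}, and apply Jensen's inequality to $\E[M_t^{1-1/\theta}(g_t^b)^{1/\theta}]$ for each $t$. The two bounds point in opposite directions, both when $\theta\ge1$ and when $\theta\le1$.

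Now let $g=ke^AN^{1/b}$, with $k$ deterministic and tame. The moment bounds above and dominated convergence extend the claim from $g^{\eps,n}$ to $g$. For this $g$, the quantities in \eqref{sandwich} are
\[
\int wk^a\,\E^\Q e^{aA}\dd\nu\qquad\text{and}\qquad\int wk^a\big(\E^\Q e^{bA}\big)^{a/b}\dd\nu.
\]
By \eqref{cumulant},
\begin{equation}\label{approx}
U_{a,b}\big(ke^AN^{1/b}\big)=\Big(\int wk^ae^{a\bar A}\dd\nu\Big)^{1/a}e^{O(v_0^2)}.
\end{equation}

Put $\bar J:=(\int w^\psi e^{p\bar A}\dd\nu)^{1/p}$. With $(a,b)=(p,q/\gamma)$ and $k=w$, formulas \eqref{upper} and \eqref{approx} give $\cV^\F(1,0)\le\bar Je^{O(v_0^2)}$. With $(a,b)=(\rho,q)$ and the clock $k=w^\psi e^{p\bar A}/\bar J^p$, the feasible plan $kG$ has utility $\bar Je^{O(v_0^2)}$. Therefore
\[
\log\cV^\F(1,0)=\log\bar J+O(v_0^2)=\log J(\mu)+\frac{v_0}2\,\frac{q\mu^2}{\gamma^2}\big(\mathsf s^2+\mathsf d^2\big)+O(v_0^2).
\]
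Subtract this from \eqref{full}. Since $p-q=\gamma+\psi-2$ and $L=1-\cV^\F(1,0)/\cV^\G(1,0)$, we obtain \eqref{loss}. \qed

\end{document}
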